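# On Monotonicity and Independence of Irrelevant Alternatives for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Sharma and Slivkins asked whether a bandit allocation rule can have low regret while being pointwise monotone and independent of irrelevant alternatives (IIA). We answer this question for adversarial and for stochastic clicks. With $k\ge 3$ arms and horizon $n$, we prove that the minimax adversarial regret of IIA bandit algorithms is $k^{1/3}n^{2/3}$ up to logarithmic factors. The same is true of algorithms that are monotone for coalitions of arms, although monotonicity for individual arms is compatible with $\sqrt n$ regret. For unrestricted allocation rules, which may use the clicks of arms that bid zero, we prove a lower bound of $\tilde\Omega(k^{3/7}n^{4/7})$. For stochastic clicks the answer is positive: a deterministic rule has both properties and regret $O(\sqrt{kn\log n})$.

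## 1 INTRODUCTION

In a $k$-armed bandit with bids, the learner is given a vector $b\in[0,1]^k$ and an adversary fixes a hidden table of clicks $\rho\in\{0,1\}^{n\times k}$. In round $t$ the learner selects an arm $A_t\in[k]$, sees $\rho_{tA_t}$ and earns $b_{A_t}\rho_{tA_t}$. A possibly randomised strategy for the learner is called an allocation rule. Every bandit algorithm becomes one when it is run on the rewards $b_i\rho_{ti}$. The worst-case regret of a rule is

$$R_n=\sup_{b,\rho}\left(\max_{i\in[k]}\sum_{t=1}^n b_i\rho_{ti}-\mathbb E\sum_{t=1}^n b_{A_t}\rho_{tA_t}\right).$$

Fix the clicks, the round and the random seed. A rule is *pointwise monotone* if the selected arm remains selected when it raises its bid. It is *IIA* if a change in the bid of arm $i$ never moves the selection from one arm $j\ne i$ to another arm $j'\neq i$. With full information, follow the perturbed leader has both properties. Babaioff et al. (2014, footnote 5 of the arXiv version) left open whether they are compatible with low regret under bandit feedback. They raise the question in the stochastic model and also study the adversarial one. We treat both.

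Our main contribution is a negative answer for adversarial clicks. A bandit algorithm that is IIA, even in a weak distributional sense, has regret $\tilde\Omega(k^{1/3}n^{2/3})$ as soon as $k\ge3$. Uniform exploration attains this rate. We then show that $\sqrt n$ regret remains impossible for arbitrary allocation rules, even when independence may be violated by a small constant. Finally, we give a positive answer for stochastic clicks. For arbitrary rules with few arms our bounds leave the adversarial exponent between $4/7$ and $2/3$.

**Related work.** Babaioff et al. (2014) and Devanur and Kakade (2009) proved $\Omega(n^{2/3})$ lower bounds for deterministic truthful mechanisms. Those bounds come from the need to compute payments from observed clicks, and they hold already for two stochastic arms. There are no payments here, and our lower bounds are false for two arms and for stochastic clicks. Babaioff et al. (2015) removed the obstacle of payments by randomisation. They also gave a monotone rule, NewCB, for stochastic clicks. Our stochastic rule borrows its designated rounds and nested confidence intervals.

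Slivkins (2011) posed the problem of monotone allocation with adversarial clicks, where the best known rate was the $O((k\log k)^{1/3}n^{2/3})$ of Babaioff et al. (2014). A recent preprint (arXiv:2612.32604) gives an ex-post monotone rule with regret $O(\sqrt{kn\log(2k)})$. Monotone bandit algorithms also appear in repeated contracting (Collina et al., 2024). These notions constrain the effect of an arm on its own allocation. We show that the older rate is essentially the right one for bandit algorithms once the effect on rivals is constrained too. We know of no earlier lower bound for IIA rules beyond the usual $\Omega(\sqrt{kn})$.

Instances in which an arm is starved of samples in one phase and becomes optimal in the next appear in Auer and Chiang (2016) and in the variance lower bound of Pogodin and Lattimore (2019). Ours have this shape. The new step is to use independence to transfer the resulting ignorance to an instance in which no arm was starved, and to do so at every time scale.

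## 2 NOTATION

Throughout, $n\ge k\ge3$, $m=n/k$ and $\lambda=\log_2(2m)$. Total variation distance is denoted by $d$. The law of $A_t$ is $p_t(b,\rho)$, with coordinates $p_{ti}(b,\rho)$. This is the unconditional law, averaged over the seed.

An *environment* is a table $\mu\in[0,1]^{n\times k}$. It generates independent Bernoulli clicks with means $\mu_{ti}$, and we write $p_t(b,\mu)=\mathbb E_{\rho\sim\mu}[p_t(b,\rho)]$. The stochastic regret is

$$S_n=\sup_{b,\mu}\max_{j}\sum_{t=1}^n\sum_{i=1}^k p_{ti}(b,\mu)(b_j\mu_{tj}-b_i\mu_{ti}),$$

where the supremum is over environments that are constant in time. Clearly $S_n\le R_n$. We use the lower bound of Auer et al. (2002, Theorem 5.1), which for $n\geq k$ says that every rule satisfies

$$R_n\ge\sqrt{kn}/20\ge k/20. \tag{1}$$

## 3 INDEPENDENT RULES

The lower bounds need only a weak consequence of IIA: an arm that is unlikely to be selected cannot have much effect on the selection.

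**Definition 3.1.** A rule is *$\delta$-independent* if, for all $\rho,t,i$ and all $b,b'$ that differ only in coordinate $i$,

$$d\big(p_t(b,\rho),p_t(b',\rho)\big)\le p_{ti}(b,\rho)+p_{ti}(b',\rho)+\delta. \tag{2}$$

It is *independent* if this holds with $\delta=0$. It is *zero-blind* if $p_t(b,\rho)$ does not depend on the clicks of arms with bid zero.

By convexity of $d$, inequality (2) remains true with an environment in place of $\rho$. Every bandit algorithm run on the rewards is zero-blind. So is every rule that never selects an arm with bid zero.

**Lemma 3.2.** *Each of the following conditions implies independence.*

1. *The rule is IIA.*
2. *The rule is monotone for coalitions: $\mathbb P(A_t\in J)$ is nondecreasing in $b_i$ whenever $i\in J\subseteq[k]$.*
3. *For each $i$, the conditional law of $A_t$ given $A_t\ne i$ does not depend on $b_i$, as in the choice model of Luce (1959).*

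*Proof.* In the first case, run the rule on $b$ and $b'$ with the same seed. The two selections agree unless one of them is $i$. In the second case, taking $J=[k]\setminus\{j\}$ shows that $p_{tj}$ is nonincreasing in $b_i$ for every $j\ne i$. Thus in the second and third cases all coordinates other than $i$ move in the same direction, and the distance equals $|p_{ti}(b,\rho)-p_{ti}(b',\rho)|$. ∎

The upper bounds use the following sufficient condition.

**Lemma 3.3.** *Suppose that $A_t=\arg\max_i(b_iz_{ti}+g_{ti})$, where $z_{ti}\ge0$, $g_{ti}$ and the tie-breaking order depend only on $\rho$, $t$ and the seed. Then the rule is pointwise monotone, IIA and monotone for coalitions.*

*Proof.* Raising $b_i$ does not lower the score of $i$ and leaves all other scores unchanged. The selection therefore stays the same or moves to $i$. ∎

## 4 LOWER BOUNDS

**Theorem 4.1.** *Every independent zero-blind rule satisfies*

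$$S_n^2R_n\ge\frac{kn^2}{(300\lambda)^3}\qquad\text{and hence}\qquad R_n\ge\frac{k^{1/3}n^{2/3}}{300\lambda}.$$

*If $k\ge2\lambda m^{1/3}$, then the second bound holds for every independent rule.*

**Theorem 4.2.** *Every independent rule satisfies*

$$R_n\ge\frac{k^{3/7}n^{4/7}}{420\lambda^{8/7}}.$$

**Theorem 4.3.** *Let $L\ge1$ be an integer. Every $1/(64L)$-independent rule satisfies*

$$R_n\ge\frac{k\,m^{4/7-1/(7L)}}{420L^{8/7}}.$$

*If the rule is also zero-blind, then $R_n\ge k\,m^{2/3-1/(6L)}/(300L)$.*

**Remark 4.4.** Taking $L=3$ gives the exponent $11/21>1/2$. Hence for fixed $k$ and large $n$, any rule with regret $\tilde O(\sqrt n)$ violates (2) with $\delta=1/192$. For such a rule there is an instance and a round in which an arm, by raising its bid, increases the total probability of some set of its rivals by more than $1/192$. This applies to Exp3 and INF, and to every monotone rule with near-optimal regret.

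The idea is as follows. Suppose the learner must find a slightly better arm, and consider a block of past rounds. Introduce a *spoiler*: an arm that is best during the block and poor afterwards. A learner with small regret has to follow the spoiler during the block, so it learns little about the other arms there. It must later abandon the spoiler, and from then on independence forces it to behave as though the spoiler had bid zero. Its decisions therefore make little use of the block even without the spoiler. Logarithmically many blocks cover all but the most recent rounds.

All three theorems follow from one proposition.

**Proposition 4.5.** *Let $R\ge R_n$ and $\gamma\in(0,1/4]$, and let $M\ge2$ and $L\ge1$ be integers with $M^L\ge\sqrt m$. Suppose the rule is $1/(64L)$-independent and that one of the following holds:*

- *(a) the rule is zero-blind;*
- *(b) $\gamma\sqrt{12R/k}\le1/(64L)$;*
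- *(c) $\gamma n/(128R)\le k/3$.*

*Let $S=S_n$ in cases (a) and (b), and $S=R_n$ in case (c). Then*

$$S^2R\ge\frac{\gamma kn^2}{150^3ML^3}.$$

The proof uses two standard facts and a lemma about a single block.

**Lemma 4.6.** *For all bids $b$, environments $\mu$, arms $j$ and $v\le n$,*

$$\sum_{t=1}^v\sum_{i=1}^kp_{ti}(b,\mu)(b_j\mu_{tj}-b_i\mu_{ti})\le R_n. \tag{3}$$

*Suppose that $\mu$ and $\mu'$ differ only for arm $i$ on a set of rounds $B$, and that $\mu_{si}=1/2$ and $|\mu'_{si}-1/2|\le h\le1/4$ for $s\in B$. Then for all $t$,*

$$d\big(p_t(b,\mu),p_t(b,\mu')\big)\le h\sqrt{2\sum_{s\in B,\,s<t}p_{si}(b,\mu)}. \tag{4}$$

*Proof.* For (3), set all clicks after round $v$ to zero. This does not affect the first $v$ rounds. Now average the regret bound over $\rho$, using that $A_t$ is independent of the clicks in round $t$.

For (4), the relative entropy from a Bernoulli distribution with mean $1/2$ to one with mean $1/2+x$ is $-\frac12\log(1-4x^2)\le4x^2$ when $|x|\le1/4$. By the chain rule, the relative entropy between the laws of the history up to and including $A_t$ is at most $4h^2\sum_{s\in B,s<t}p_{si}(b,\mu)$. Pinsker's inequality completes the proof. ∎

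**The instances.** Call the first $K=\lceil k/2\rceil\ge2$ arms *main* and the remaining $\lfloor k/2\rfloor\ge k/3$ arms *auxiliary*. Let $b$ equal one on the main arms and zero on the auxiliary arms. For an auxiliary arm $a$, let $b^a$ be $b$ with the bid of $a$ raised to one.

Fix $\Delta\in(0,1/4]$ and $\varepsilon\in(0,\gamma]$. Fix also a *background*, which is a table of means for the auxiliary arms. For a main arm $j$ and $0\le s\le n$, define the environment $\mu^{j,s}$ as follows. The auxiliary arms follow the background. The main arms have mean $1/2$, except that arm $j$ has mean $1/2+\Delta$ in rounds $t>s$. The environment $\bar\mu=\mu^{j,n}$ does not depend on $j$.

A *block* is a set of rounds $B=(u,v]$. For any environment $\mu$, let $\mu[B,a]$ be obtained by giving arm $a$ the means

$$\begin{cases}1/2&\text{if }t\le u,\\ 1/2+\varepsilon&\text{if }u<t\le v,\\ 1/2-\gamma&\text{if }t>v.\end{cases} \tag{5}$$

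We call $B$ *$\theta$-hidden* if there is a distribution over auxiliary arms $a$ such that for all $t$, all main arms $j$ and $s\in\{u,v\}$,

$$\mathbb E_a\,d\big(p_t(b,\mu^{j,s}),\,p_t(b,\mu^{j,s}[B,a])\big)\le\theta. \tag{6}$$

**Lemma 4.7.** *Suppose the rule is $\delta$-independent, $R\ge R_n$, and $B=(u,v]$ is $\theta$-hidden. Then for any set of rounds $W\subseteq(v,n]$,*

$$\frac1K\sum_{j=1}^K\sum_{t\in W}d\big(p_t(b,\mu^{j,v}),p_t(b,\mu^{j,u})\big)\le|W|\left(\Delta\sqrt{\frac{2R}{\varepsilon K}}+2\delta+2\theta\right)+\frac{4R+2\varepsilon|B|}{\gamma}.$$

*Proof.* Fix an auxiliary arm $a$ and abbreviate $\nu^{j,s}=\mu^{j,s}[B,a]$.

*With the spoiler, little is learned in $B$.* Let

$$N_j=\sum_{t\in B}p_{tj}(b^a,\bar\mu[B,a]).$$

Under $(b^a,\bar\mu[B,a])$, arm $a$ has maximal mean reward in every round up to $v$, and in $B$ it beats every main arm by $\varepsilon$. Hence (3) gives $\sum_{j=1}^KN_j\le R/\varepsilon$.

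The environment $\nu^{j,v}$ agrees with $\bar\mu[B,a]$ up to round $v$. So $N_j$ is also the expected number of plays of $j$ in $B$ under $(b^a,\nu^{j,v})$. Moreover, $\nu^{j,v}$ and $\nu^{j,u}$ differ only for arm $j$ on $B$. By (4) and Jensen's inequality, for every $t$,

$$\frac1K\sum_{j=1}^Kd\big(p_t(b^a,\nu^{j,v}),p_t(b^a,\nu^{j,u})\big)\le\frac\Delta K\sum_{j=1}^K\sqrt{2N_j}\le\Delta\sqrt{\frac{2R}{\varepsilon K}}. \tag{7}$$

*The spoiler is abandoned.* Let $s\in\{u,v\}$ and apply (3) to $(b^a,\nu^{j,s})$ over the whole horizon, with comparator $j$. The mean reward of $j$ is at least that of every other arm, except that $a$ may exceed it by at most $\varepsilon$ in $B$. After round $v$, arm $j$ beats $a$ by at least $\gamma$. Therefore

$$\sum_{t>v}p_{ta}(b^a,\nu^{j,s})\le\frac{R+\varepsilon|B|}{\gamma}.$$

Under $(b,\nu^{j,s})$, arm $j$ has maximal mean reward in every round and beats $a$ by at least $1/2$. Thus $\sum_tp_{ta}(b,\nu^{j,s})\le2R\le R/\gamma$. Summing (2) over $W$ now shows that

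$$\sum_{t\in W}d\big(p_t(b,\nu^{j,s}),p_t(b^a,\nu^{j,s})\big)\le\frac{2R+\varepsilon|B|}{\gamma}+\delta|W|. \tag{8}$$

*Removing the spoiler.* Apply the triangle inequality along the chain

$$(b,\mu^{j,v})\to(b,\nu^{j,v})\to(b^a,\nu^{j,v})\to(b^a,\nu^{j,u})\to(b,\nu^{j,u})\to(b,\mu^{j,u}).$$

Sum over $t\in W$ and average over $j$ and $a$. The first and last steps are bounded by (6), the second and fourth by (8), and the middle step by (7). ∎

*Proof of Proposition 4.5.* Set

$$\varepsilon=\frac{\gamma}{128ML},\qquad D=\left\lceil\frac{256R}{\gamma}\right\rceil,\qquad\Delta=\frac1{320}\sqrt{\frac{\gamma K}{ML^3R}}.$$

By (1), we have $\Delta\le1/4$ and $\sqrt{kn}\le D\le258R/\gamma$.

*The blocks.* For $0\le l\le L$ and $t\in[n]$, define

$$D_l=DM^l,\qquad s_l(t)=\max\big\{0,\;D_l(\lceil t/D_l\rceil-2)\big\}.$$

Then $t-s_l(t)\le2D_l$, and $t-s_l(t)>D_l$ whenever $s_l(t)>0$. Since $D_{l+1}\ge2D_l$ and $D_L\ge\sqrt{kn}\sqrt m=n$, it follows that

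$$t>s_0(t)\ge s_1(t)\ge\dots\ge s_L(t)=0.$$

Fix $l<L$ and partition $[n]$ into the cells $W=((q-1)D_l,qD_l]\cap[n]$, where $q\geq 1$. Because $D_l$ divides $D_{l+1}$, the block $B=(s_{l+1}(t),s_l(t)]$ is the same for all $t$ in a cell. It precedes the cell, has size at most $2MD_l$, and is empty when $q\le2$. Hence at most $n/D_l$ cells at level $l$ have a nonempty block. Over all levels there are at most $2n/D\le\gamma n/(128R)$ such cells.

*The background.* We choose the background so that all these blocks are $1/(64L)$-hidden.

In case (a), give every auxiliary arm mean $1/2$. The left-hand side of (6) is zero because auxiliary arms bid zero under $b$.

In case (b), use the same background and let $a$ be uniform. By (3) with comparator $j$, the expected total number of auxiliary plays under $(b,\mu^{j,s})$ is at most $2R$. Applying (4) with $h=\gamma$ and then Jensen's inequality bounds the left-hand side of (6) by

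$$\gamma\sqrt{4R/\lfloor k/2\rfloor}\le\gamma\sqrt{12R/k}\le1/(64L).$$

In case (c), there are enough auxiliary arms to assign a different one to each nonempty block. Let its background means be given by (5) for that block. With $a$ equal to the assigned arm, the two environments in (6) coincide.

*Summing over scales.* Apply Lemma 4.7 to every cell with a nonempty block, using $\delta=\theta=1/(64L)$. For each $l<L$ this gives

$$\frac1{nK}\sum_{j=1}^K\sum_{t=1}^nd\big(p_t(b,\mu^{j,s_l(t)}),p_t(b,\mu^{j,s_{l+1}(t)})\big)\le\Delta\sqrt{\frac{2R}{\varepsilon K}}+\frac1{16L}+\frac{4R}{\gamma D_l}+\frac{4\varepsilon M}{\gamma}.$$

There are at most $2D$ rounds between $s_0(t)$ and $t$, so (4) and Jensen's inequality also give

$$\frac1K\sum_{j=1}^Kd\big(p_t(b,\bar\mu),p_t(b,\mu^{j,s_0(t)})\big)\le2\Delta\sqrt{D/K}.$$

Adding these bounds and using $s_L(t)=0$ and $\sum_l1/D_l\le2/D$,

$$\begin{aligned}
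\frac1{nK}\sum_{j=1}^K\sum_{t=1}^nd\big(p_t(b,\bar\mu),p_t(b,\mu^{j,0})\big)
&\le2\Delta\sqrt{\frac DK}+L\Delta\sqrt{\frac{2R}{\varepsilon K}}+\frac1{16}+\frac{8R}{\gamma D}+\frac{4\varepsilon ML}{\gamma}\\
&\le\Delta\sqrt{\frac R{\gamma K}}\left(2\sqrt{258}+16\sqrt{ML^3}\right)+\frac18\\
&\le40\Delta\sqrt{\frac{ML^3R}{\gamma K}}+\frac18=\frac14,
\end{aligned}$$

where the last inequality uses $ML^3\ge2$.

*Bounding the regret.* Since $\frac1K\sum_{j=1}^Kp_{tj}(b,\bar\mu)\le1/K\le1/2$ for every $t$, there is a main arm $j$ with

$$\sum_{t=1}^np_{tj}(b,\mu^{j,0})\le3n/4.$$

Under $(b,\mu^{j,0})$, arm $j$ beats every other arm by at least $\Delta$ in every round. In cases (a) and (b) this environment is constant in time. Hence in all cases $S\ge n\Delta/4$, which means that

$$S^2R\ge\frac{\gamma Kn^2}{1280^2ML^3}.$$

The result follows from $K\ge k/2$ and $2\cdot1280^2\le150^3$. ∎

*Proof of Theorem 4.1.* Let $\gamma=1/4$, $M=2$ and $L=\lfloor\lambda\rfloor$, so that $M^L\ge m$. Case (a) with $R=R_n$ gives the first bound. The second follows from $S_n\le R_n$.

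For the last claim, let $R_0=km^{2/3}/(300\lambda)$ and suppose that $R_n<R_0$. Then $R=\max\{R_n,0.9R_0\}$ is smaller than $R_0$ and satisfies

$$\frac{\gamma n}{128R}\le\frac{300\lambda m^{1/3}}{0.9\cdot512}\le\frac{2\lambda m^{1/3}}3\le\frac k3.$$

Case (c) yields $R_n^2R\ge R_0^3$, which is a contradiction. ∎

*Proof of Theorems 4.2 and 4.3.* Let $R=R_n$ and $\gamma=\sqrt{k/R_n}/(222L)$. Then $\gamma\le1/4$ by (1), and (b) holds because $64\sqrt{12}\le222$. Since $S_n\le R_n$, the proposition shows that whenever $M\ge2$ and $M^L\ge\sqrt m$,

$$R_n^{7/2}\ge\frac{k^{3/2}n^2}{222\cdot150^3ML^4},\qquad\text{so}\qquad R_n\ge\frac{km^{4/7}}{420L^{8/7}}\left(\frac2M\right)^{2/7}.$$

Theorem 4.2 follows by taking $M=2$ and $L=\lfloor\lambda\rfloor$. The first part of Theorem 4.3 follows by taking $M=\lfloor2m^{1/(2L)}\rfloor$. For the second part, use the same $M$ in case (a) with $\gamma=1/4$. ∎

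## 5 UPPER BOUNDS

We first show that Theorem 4.1 is tight up to logarithmic factors. The algorithm uses the familiar separation of exploration from exploitation, and its rate is that of Babaioff et al. (2014, Theorem 6.2). We include the argument to verify IIA.

**Theorem 5.1.** *There is a zero-blind rule that is pointwise monotone, IIA and monotone for coalitions, with $R_n\le3(k\log k)^{1/3}n^{2/3}$.*

*Proof.* Let $\alpha=(k\log(k)/n)^{1/3}$ and $\eta=\alpha^2/k$. If $\alpha>1$, then uniform play suffices. Otherwise, each round is independently an exploration round with probability $\alpha$, and in such a round $A_t$ is uniform. Define

$$\hat\rho_{ti}=\frac k\alpha\,\rho_{ti}\,\mathbb 1\{t\text{ is an exploration round and }A_t=i\}.$$

In the other rounds, select the arm maximising $b_i\sum_{s<t}\hat\rho_{si}+G_{ti}/\eta$, where the $G_{ti}$ are independent standard Gumbel variables. The estimates do not depend on the bids, so Lemma 3.3 applies. The rule is zero-blind because clicks enter only through $b_i\hat\rho_{si}$.

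Let $\hat x_{ti}=b_i\hat\rho_{ti}$. Outside the exploration rounds, the conditional law of $A_t$ is $q_{ti}\propto\exp(\eta\sum_{s<t}\hat x_{si})$. Since $\eta\hat x_{ti}\le1$, the usual bound for exponential weights gives, for every $j$,

$$\sum_{t=1}^n\big(\hat x_{tj}-\langle q_t,\hat x_t\rangle\big)\le\frac{\log k}\eta+\eta\sum_{t=1}^n\sum_{i=1}^kq_{ti}\hat x_{ti}^2.$$

The estimates are conditionally unbiased with second moment at most $k/\alpha$, and exploration costs at most $\alpha n$. Hence $R_n\le\alpha n+\log(k)/\eta+\eta kn/\alpha=3\alpha n$. ∎

**Corollary 5.2.** *Among zero-blind rules, the minimax regret is $\tilde\Theta(k^{1/3}n^{2/3})$ under each of the following requirements: IIA; IIA together with pointwise monotonicity; monotonicity for coalitions. When $k\ge2\lambda m^{1/3}$, the same holds among all rules.*

*Proof.* Combine Lemma 3.2 with Theorems 4.1 and 5.1. ∎

When only stochastic regret matters, the same requirements are almost free.

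**Theorem 5.3.** *There is a deterministic zero-blind rule that is pointwise monotone, IIA and monotone for coalitions on every click table, with*

$$S_n\le8\sqrt{kn\log n}+k+2.$$

*If the best mean reward exceeds all others by at least $\Delta$, then its stochastic regret on that instance is at most $32k\log(n)/\Delta+k+2$.*

*Proof.* Divide the rounds into cycles of length $k$, and let arm $i$ *own* the $i$th round of each cycle. Let $\hat\mu_i(c)$ be the average of $\rho_{ti}$ over the first $c$ rounds owned by $i$, whether or not $i$ was played in them. Let $w_c=\sqrt{\log(n)/c}$.

Define nested intervals $I_i(c)=[l_i(c),u_i(c)]$ by $I_i(0)=[0,1]$ and

$$I_i(c)=I_i(c-1)\cap[\hat\mu_i(c)-w_c,\;\hat\mu_i(c)+w_c].$$

If the intersection is empty, set $I_i(c)=I_i(c-1)$ instead. In a round of cycle $c+1$, the owner $i$ has score $b_iu_i(c)$ and every other arm $j$ has score $b_jl_j(c)$. Select the arm with the largest score, breaking ties in favour of the owner and then by index. The intervals depend only on $\rho$, so Lemma 3.3 applies. An arm with bid zero always has score zero, so the rule is zero-blind.

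We must check that the rule can be run with bandit feedback. Say that arm $i$ is *dropped* the first time it is not selected in a round that it owns. If this happens in cycle $c+1$, then $b_jl_j(c)>b_iu_i(c)$ for some $j$. By nestedness, the score of $j$ exceeds that of $i$ in every later round. It therefore suffices to compute the scores of arms that have not been dropped, and these depend only on observed clicks.

Now let the means be $\mu_1,\dots,\mu_k$. The rule uses at most $n$ pairs $(i,c)$ with $c\ge1$. By Hoeffding's inequality, with probability at least $1-2/n$ all of them satisfy $|\hat\mu_i(c)-\mu_i|\le w_c$. On this event, in cycle $c+1$ every score is within $2w_c$ of the mean reward of its arm. The selected arm is then suboptimal by at most $4w_c$.

The first cycle costs at most $k$, and the failure event contributes at most $2$. The regret is therefore at most

$$k+2+4k\sum_{1\le c\le n/k}w_c\le k+2+8\sqrt{kn\log n}.$$

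Under the gap assumption, only cycles with $4w_c\ge\Delta$ contribute to the sum. These have $c\le16\log(n)/\Delta^2$, which gives the second claim. ∎

**Remark 5.4.** Theorems 5.1 and 5.3 attain the two ends of the trade-off $S_n^2R_n=\tilde\Omega(kn^2)$ in Theorem 4.1. That trade-off rules out a best-of-both-worlds guarantee: an independent zero-blind rule with $S_n=\tilde O(\sqrt{kn})$ has $R_n=\tilde\Omega(n)$. The assumption $k\ge3$ is also necessary, because with two arms every rule is independent, including Exp3.

## 6 OPEN QUESTIONS

The main remaining gap concerns rules with few arms that are not zero-blind. Such a rule can sample an arm that bids zero in order to discover whether it would have been a spoiler at a higher bid. This is why Theorem 4.2 needs a small value of $\gamma$. We do not know whether these samples can really bring the exponent below $2/3$.

We also do not know whether the logarithm in Theorem 4.1 is necessary, or whether the interior of the trade-off between $S_n$ and $R_n$ is attainable. Finally, our notion of independence concerns single rounds, as does IIA. The price of monotonicity for coalitions remains open when it is imposed only on the expected total number of clicks.
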